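# ONE CLOCK FOR SHORTCUT ESCAPE: A SHORT PROOF OF THE FOCUS AND ESCAPE TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained from small initialization can follow a shortcut long before a core feature overtakes it. For a two-route model, Anonymous (2026) gives both the capture time and the subsequent delay up to a bounded error, by approximating successive stages of training and matching them. Can the delay be found without following those stages? We show that it can. To leading order, the two routes respond to the same residual. Cancelling that residual, as in Volterra's proof of competitive exclusion, leaves a quantity that advances at a constant rate up to a bounded total error. Its values at initialization and at escape give the escape time. The resulting proof is complete, uses only one-variable calculus, and retains the hypotheses and the $O(1)$ errors of the original theorem.

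## 1 INTRODUCTION

When a spurious cue predicts most training labels, a network may rely on it before learning the intended rule. Examples that contradict the cue continue to supply gradient, so the reliance need not be permanent. Its duration decides whether a finite training run ends with a robust predictor.

Anonymous (2026), which we call the source paper, computes this duration in a model with one shortcut route and one core route. Its main theorem (Theorem 2, "Focus and escape times") gives two different multiples of $\log(1/\varepsilon)$, where $\varepsilon$ is the initialization scale. The argument linearizes at the origin, carries the core margin to a second equilibrium, and linearizes again. A bounded final error then requires control of the passage between the equilibria. *Is there a calculation in which that passage never appears?*

We give one by computing the total escape time directly. The delay after capture follows by subtraction. This note makes three contributions:

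1. **We identify one clock for the whole trajectory.** A fixed linear combination of the two log-margins measures elapsed time from initialization to escape (Section 3).
2. **We prove the full theorem with a single error estimate.** The error in each growth rate is at most a constant times the core margin, whose time integral is bounded. No convergence to the second equilibrium is needed (Appendices B.1–B.3).
3. **We cover several event conventions.** Thresholds may be placed on individual margins or on their difference, and escape may be the first or the last crossing (Section 4).

## 2 TWO ROUTES GIVE TWO TIMESCALES

We first state the result and then identify the work that a proof by stages requires.

### 2.1 The Model and Its Timing Law

Fix a shortcut reliability $1/2<\rho<1$ and a shortcut scale $\kappa>0$. Write

$$q=1-\rho,\qquad \delta=\rho-q,\qquad U^\star=\log(\rho/q),\qquad \sigma(x)=\frac1{1+e^{-x}}.$$

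The shortcut margin $U=\kappa u_1u_2$ and the core margin $V=v_1v_2$ enter the loss

$$L=\rho\log(1+e^{-U-V})+q\log(1+e^{U-V}). \tag{1}$$

By symmetry, gradient flow on the four factors preserves the balance conditions $u_1=u_2$ and $v_1=v_2$. For balanced positive factors, the chain rule gives

$$\dot U/U=2\kappa\,\big[\rho\,\sigma(-U-V)-q\,\sigma(U-V)\big], \tag{2}$$

$$\dot V/V=2\,\big[\rho\,\sigma(-U-V)+q\,\sigma(U-V)\big]. \tag{3}$$

The right-hand sides are smooth and bounded, so solutions exist and remain positive for all time. The theorem concerns the regime

$$U(0)=\kappa c_s\varepsilon^2,\qquad V(0)=c_c\varepsilon^2,\qquad a:=\kappa\delta>1, \tag{4}$$

with $c_s,c_c>0$ fixed. For fixed thresholds $0<h<U^\star$ and $b\ge0$, define

$$T_{\rm focus}=\inf\{t\ge0:U(t)\ge h\},\qquad T_{\rm escape}=\inf\{t\ge T_{\rm focus}:V(t)-U(t)\ge b\}. \tag{5}$$

Crossover is the case $b=0$. The timing law states that, as $\varepsilon\downarrow0$,

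$$T_{\rm focus}=\frac2a\log(1/\varepsilon)+O(1), \tag{6}$$

$$T_{\rm escape}-T_{\rm focus}=\frac{1-1/a}{2\rho(1-\rho)}\log(1/\varepsilon)+O(1). \tag{7}$$

Throughout, implied constants may depend on $\rho,\kappa,c_s,c_c$ and the thresholds, but not on $\varepsilon$ or $t$.

### 2.2 A Proof by Stages Must Control the Transitions

The source paper's one-paragraph argument starts from growth rates $a$ and $1$ near the origin. It passes the value $V=\Theta(\varepsilon^{2-2/a})$ to a second stage near $(U^\star,0)$, where it integrates $\dot V=4\rho qV+O(V^2)$.

That equation omits a term of order $(U^\star-U)V$. At focus, $U^\star-U$ is a positive constant while $V\to0$, so the omitted term is not $O(V^2)$. To complete the argument, one must show that $U^\star-U$ has a bounded integral over an interval whose length diverges. One must also justify the two-sided estimate passed between the stages and bound the final passage to the threshold. The source paper reaches the correct conclusion but does not supply these estimates. Our proof avoids the three steps.

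| Step in a proof by stages | In the present proof |
|---|---|
| Two-sided estimate of $V$ at focus | Only $V\to0$ is used |
| Approach of $U$ to $U^\star$, with integrable error | Only $\log U=O(1)$ is used |
| Exit from the second equilibrium | No separate step |

## 3 A SHARED-RESIDUAL ACCOUNT OF ESCAPE

The simplification comes from keeping the dependence on $U$ exact and treating only $V$ as an error.

### 3.1 Both Routes Respond to One Residual

Let $g(U)=\rho-\sigma(U)$, the residual of a predictor that uses only the shortcut. This function is decreasing and vanishes at $U^\star$. Equations 2 and 3 take the form

$$\dot U/U=2\kappa\,g(U)+O(V), \tag{8}$$

$$\dot V/V=4\rho q+2\delta\,g(U)+O(V). \tag{9}$$

Until it reaches any fixed level, $V$ satisfies $\dot V\ge cV$ for a constant $c>0$. Hence $\int V\,dt=O(1)$, and both error terms integrate to $O(1)$ over the entire path to escape. Equation 8 then yields the focus time by separation of variables.

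### 3.2 Cancelling the Residual Gives a Clock

Subtracting $\delta/\kappa$ times Equation 8 from Equation 9 removes $g$:

$$\boxed{\ \frac{d}{dt}\Big(\log V-\frac{\delta}{\kappa}\log U\Big)=4\rho q+O(V).\ } \tag{10}$$

Both margins start at order $\varepsilon^2$ and are of order one at escape. The quantity in parentheses therefore advances by $2(1-\delta/\kappa)\log(1/\varepsilon)+O(1)$, and division by $4\rho q$ gives the escape time. Appendix B contains the full proof.

> **Insight 1. The endpoints determine the escape time**
>
> The clock has the same leading rate before, during, and after capture, so the shape of the transition does not enter the calculation.

## 4 SCOPE OF THE TIMING LAW

The source theorem refers to an operational focus threshold without specifying its observable. Appendix B.4 shows that placing it on $U$ or on the shortcut's lead $U-V$ gives the same law. Escape may likewise be defined by a fixed positive level of $V$, or by any post-focus crossing of $V-U=b$ with $b>-h$. The last such crossing is included, so the law also describes permanent escape.

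## 5 DISCUSSION AND CONCLUSION

The focus time follows from one separable equation, and the escape time follows from one cancellation. A single bound on $\int V\,dt$ makes both calculations rigorous. The hypothesis $a>1$ is used once, to ensure that the core margin is still small at focus.

**Limitations and future work.** The timing law is the source paper's, and our contribution is its proof. As in the original statement, the constants are not uniform as $\rho\to1$ or $h\to U^\star$. The argument concerns balanced gradient flow in the two-route model. Whether trained networks admit a comparable clock is a separate question.

## AI USE STATEMENT

An AI system derived the argument and wrote this note. The proofs use no numerical computation and have not been checked in a proof assistant.

## A TECHNICAL DETAILS

### A.1 Related Work

**Shortcut and core competition.** The model, the timing law, and the barrier at $U^\star$ come from Anonymous (2026), whose argument is the only earlier one we know for this theorem. We reprove the barrier in Proposition 2. Nagarajan et al. (2021) study linear classifiers on the underlying two-feature distribution. Qiu et al. (2024) identify $\log(\rho/q)$ as the optimal shortcut-only logit and quantify the resulting slowdown of core learning. LaBonte & Muthukumar (2026) analyze shortcut-first learning in an XOR network, including an idealized two-variable system in which the signal overtakes the shortcut.

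**Transition times in product models.** Saxe et al. (2014) obtain learning times for balanced linear networks by separation of variables, which is also our method for the focus time. Berthier (2023) treats diagonal linear networks as Lotka–Volterra systems and derives activation times in logarithmic coordinates. Pesme & Flammarion (2023) describe the visited saddles and jump times for more general data. Both works concern the quadratic loss and leading-order times. Gning & Dohmatob (2026), also for the quadratic loss, obtain hitting times for a bilinear core feature by tracking a slow manifold. Our setting has the logistic loss and requires an additive $O(1)$ error.

**Eliminating a shared resource.** The cancellation in Equation 10 is Volterra's device (Volterra, 1928; see Armstrong & McGehee, 1976). If two per-capita growth rates are affine in one resource, a linear combination of the log-populations is affine in time. What we add is that $g(U)$ serves as this resource in the two-route model, with an error that remains integrable up to escape.

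## B PROOFS

The proofs start from Equations 2 and 3 and invoke no result from the cited papers.

### B.1 The Shared Residual

**Proposition 1 (Growth rates).** *For all $U,V>0$, Equations 8 and 9 hold with errors of absolute value at most $\kappa V/2$ and $V/2$, respectively. Moreover, $\dot V\le V$.*

*Proof.* Since $\sigma(-U)=1-\sigma(U)$, the brackets in Equations 2 and 3 at $V=0$ are

$$\rho-\sigma(U)=g(U)\qquad\text{and}\qquad \rho-\delta\sigma(U)=2\rho q+\delta g(U).$$

Because $0<\sigma'\le1/4$, restoring $V$ changes each bracket by at most $V/4$. It lowers the second bracket, which is therefore at most $\rho-\delta/2=1/2$. □

### B.2 The Accumulated Error

**Proposition 2 (Bounded error integral).** *Fix $M>0$ and put $c=2q\sigma(-M)$. Suppose $0<U(0)<U^\star$ and $0<V(0)<M$. Then $U<U^\star$ at all times, $V$ increases and reaches $M$ at a finite time $\tau$, and*

$$\int_0^tV(s)\,ds\le \frac{V(t)}c\le\frac Mc\qquad(0\le t\le\tau). \tag{11}$$

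*Proof.* At $U=U^\star$, the bracket in Equation 2 equals

$$\rho q\Big(\frac1{q+\rho e^V}-\frac1{\rho+qe^V}\Big),$$

which is negative because $\rho>q$ and $V>0$. Thus $U$ cannot reach $U^\star$ from below. By Equation 3, $V$ increases, and $\dot V\ge cV$ while $V\le M$. This inequality makes $\tau$ finite and integrates to Equation 11. □

### B.3 Focus and Escape

**Theorem 1 (Timing law; Theorem 2 of Anonymous, 2026).** *Let $1/2<\rho<1$, $0<h<U^\star$, and $b\ge0$. Under Equations 2–4, the times in Equation 5 are finite for all sufficiently small $\varepsilon$ and satisfy Equations 6 and 7. In particular, the choice of $b$ affects only the $O(1)$ term.*

*Proof.* Take $\varepsilon$ small enough that $U(0),V(0)<h$, and apply Proposition 2 with $M=U^\star+b$. Every $O(V)$ term then integrates to $O(1)$ on any subinterval of $[0,\tau]$.

*Focus.* Let $T=\min\{T_{\rm focus},\tau\}$. On $[0,T]$ we have $g(U)\ge g(h)>0$. Divide Equation 8 by $2\kappa g(U)$ and integrate:

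$$T=\int_{U(0)}^{U(T)}\frac{du}{2\kappa u\,g(u)}+O(1)=\frac1a\log\frac{U(T)}{U(0)}+O(1). \tag{12}$$

The second equality holds because $2\kappa g(0)=a$, so the integrand differs from $1/(au)$ by $\frac{g(0)-g(u)}{a\,u\,g(u)}$, which is bounded on $(0,h]$. Since $\dot V\le V$, $U(T)\le h$, and $a>1$,

$$V(T)\le V(0)e^T=O(\varepsilon^{2-2/a})\to0. \tag{13}$$

For small $\varepsilon$, this gives $V(T)<h<M$. Hence $T=T_{\rm focus}<\tau$ and $U(T)=h$, so Equation 12 is Equation 6.

*Escape.* The gap $V-U$ is negative at $T_{\rm focus}$ and exceeds $b$ at $\tau$, so $T_{\rm escape}<\tau$. Since $g(U)>0$, integrating Equation 8 from $T_{\rm focus}$ gives $\log U(T_{\rm escape})\ge\log h-O(1)$. At escape we also have $U\le V\le M$, so both $\log U$ and $\log V$ are $O(1)$ there. Integrating Equation 10 over $[0,T_{\rm escape}]$ now gives

$$4\rho q\,T_{\rm escape}=2\Big(1-\frac\delta\kappa\Big)\log(1/\varepsilon)+O(1). \tag{14}$$

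Finally, $\delta/\kappa=\delta^2/a=(1-4\rho q)/a$, so

$$T_{\rm escape}=\Big(\frac2a+\frac{1-1/a}{2\rho q}\Big)\log(1/\varepsilon)+O(1).$$

Subtracting Equation 6 proves Equation 7. □

### B.4 Other Event Conventions

**Corollary 1 (Choice of thresholds).** *Equations 6 and 7 remain valid if focus is the first time at which $U-V\ge h$. Under either focus convention, escape may be taken to be the time at which $V=v$, for fixed $v>0$, or any post-focus time at which $V-U=b$, for fixed $b>-h$.*

*Proof.* Write $T_h$ for the first time at which $U=h$, and fix $h'\in(h,U^\star)$. By Equation 13, $U-V=h'-o(1)>h$ at $T_{h'}$. The first time at which $U-V\ge h$ therefore lies in $[T_h,T_{h'}]$, and both endpoints satisfy Equation 6.

For escape, apply Proposition 2 with $M=U^\star+v$ or $M=U^\star+|b|$, as appropriate. At either focus time, $V=o(1)$ and $V-U=-h+o(1)$. From $\tau$ onward, the chosen escape threshold is strictly exceeded. Thus a post-focus crossing exists, and every such crossing time $t$ lies in $[T_h,\tau]$.

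With $C=\kappa/(2c)$, Equations 8 and 11 give

$$U(t)\ge he^{-CV(t)}\ge he^{-CM}.$$

If $V(t)-U(t)=b$, the first inequality yields $V(t)\ge b+h-hCV(t)$, so $V(t)\ge(b+h)/(1+hC)>0$. Under the other convention, $V(t)=v$. In both cases $\log U(t)$ and $\log V(t)$ are $O(1)$. Integrating Equation 10 gives Equation 14 with $t$ in place of $T_{\rm escape}$, and Equation 7 follows as before. □
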